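\documentclass[11pt,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def \a {\alpha}
\def \E {\mathbb{E}}
\def \CC {\mathcal{C}}
\def \MM {\mathcal{M}}
\def \NN {\mathcal{N}}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{#1\right\}}

\title{A short proof of the metric privacy-utility tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Private synthetic data cannot be arbitrarily close to the true data.
Boedihardjo, Strohmer and Vershynin described the smallest possible error
under metric privacy in two settings: when privacy and accuracy are measured
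in the same metric on a connected space, and when accuracy is measured in an
ultrametric. We give a short, self-contained proof of both theorems. The two
upper bounds come from a single estimate, obtained by ranking the possible
outputs by their distance from the input. The same estimate removes the
connectivity assumption, as those authors asked. We also obtain the lower
bounds with no loss in the privacy parameter.
\end{abstract}

\maketitle

\section{Introduction}

A synthetic dataset is a random substitute for a sensitive one. To be private,
its distribution must depend only weakly on the true data; to be useful, it
must lie close to them. Both requirements can be expressed by metrics on the
set $Z$ of all possible datasets. The first leads to the following extension
of differential privacy, due to Chatzikokolakis et al.~\cite{CABP}.

\begin{definition}[Metric privacy]
Let $\a>0$. A randomized map $\MM$ on a metric space $(Z,\rho_1)$ is
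{\em $(\a,\rho_1)$-metrically private}, or {\em $\a$-private} for short, if
\begin{equation}\label{eq: privacy}
\Pr{\MM(x)\in S}\le e^{\a\rho_1(x,x')}\,\Pr{\MM(x')\in S}
\end{equation}
for all $x,x'\in Z$ and all measurable sets $S$ of outputs.
\end{definition}

The error is measured in a second metric $\rho_2$. We call $(Z,\rho_1,\rho_2)$
a {\em bimetric space}. Throughout, $Z$ is nonempty and carries the Borel
$\sigma$-algebra of $\rho_2$, and a metric space $(Z,\rho)$ is identified with
$(Z,\rho,\rho)$.

\begin{definition}[Optimal accuracy \cite{BSV}]
For a bimetric space $Z$ and $\a>0$, put
$$
A(Z,\a)=\inf\Big\{\sup_{x\in Z}\E\,\rho_2(\MM(x),x)\;:\;
\MM\colon Z\to Z\text{ is $\a$-private}\Big\}.
$$
\end{definition}

Boedihardjo, Strohmer and Vershynin~\cite{BSV} asked for a geometric
description of $A(Z,\a)$, and found one in two cases. The purpose of this
paper is to simplify the proofs of their two theorems.

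\subsection{State of the art}

The general tools for this problem come from differential privacy. Lower
bounds are usually obtained by the packing argument of Hardt and
Talwar~\cite{HT}. Upper bounds often rely on the exponential mechanism of
McSherry and Talwar~\cite{MT}, which Blum, Ligett and Roth~\cite{BLR} ran on a
net to produce synthetic data. Kleinberg and Ligett~\cite{KL} studied this
mechanism for general utility metrics. Scoring an output by the distance from
the input to an associated set gives the inverse sensitivity mechanism; see
Johnson and Shmatikov~\cite{JS} and Asi and Duchi~\cite{AD}. Packing growth
has recently been used to design adaptive mechanisms for synthetic data
in~\cite{ZAYA}.

The closest work is \cite{BSV} itself, and we know of no other proof of its
theorems. There, the two upper bounds are proved separately. For equal
metrics, the error is truncated and the rest is summed over shells; two
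further lemmas and a second mechanism then remove an additive term $1/\a$
\cite[Lemmas~2.6, 2.7, 4.1 and Theorem~4.2]{BSV}. For an ultrametric, another
shell decomposition gives a tail bound in a relaxed distance, which is
transferred to $\rho_2$ and integrated \cite[Lemmas~5.2--5.4]{BSV}.

\subsection{Our contributions}

A set is {\em $s$-separated} if its distinct points are at distance strictly
larger than $s$. The {\em packing number} $N(B,s)$ is the supremum of the
sizes of the finite $s$-separated subsets of $B$. We write $B(x,r)$ for a
closed ball. A subscript $1$ or $2$ specifies the metric, and
$\inf\emptyset=\infty$.

\begin{definition}[Entropic and diametric scales \cite{BSV}]
For a bimetric space $Z$ and $\a>0$, put
\begin{align*}
s(Z,\a)&=\inf\big\{s>0:\ N_2(B_1(x,r),s)\le e^{\a r}
  \text{ for all }x\in Z,\ r>0\big\},\\
s_\circ(Z,\a)&=\inf\big\{s>0:\ \diam_2 B_1(x,r)\le s\,e^{\a r}
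  \text{ for all }x\in Z,\ r>0\big\}.
\end{align*}
\end{definition}

Each of the two conditions holds for every $s$ larger than the corresponding
infimum, and both scales are nonincreasing in $\a$.

\begin{theorem}[Same metric]\label{thm: same}
Every connected metric space $Z$ satisfies, for all $\a>0$,
$$
\tfrac1{12}\,s(Z,\a)\le A(Z,\a)\le 23\,s(Z,\a/3).
$$
If $Z$ is norm-convex, that is, a convex subset of a normed space, then
$$
\tfrac1{12}\,s(Z,\a)\le A(Z,\a)\le 69\,s(Z,\a).
$$
\end{theorem}

\begin{theorem}[Ultrametric]\label{thm: ultra}
Every bimetric space $Z$ in which $\rho_2$ is an ultrametric satisfies, for
all $\a>0$,
$$
\tfrac1{14}\big(s(Z,\a)+s_\circ(Z,\a)\big)\le A(Z,\a)
\le s(Z,\a/3)+15\,s_\circ(Z,\a/7).
$$
\end{theorem}

These statements contain the two main theorems of \cite[Section~1.2]{BSV},
whose lower bounds have $2\a$ in place of $\a$.

We use the same exponential mechanisms as \cite{BSV}; what changes is the
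analysis. Order the possible outputs by their distances $d_1\le d_2\le\cdots$
from the input. The entropic condition says that
$$
k\le e^{\a d_k/3}.
$$
This bounds an exponential moment of the mechanism, term by term, by the
series $\sum_k k^{-15/14}$ (Lemma~\ref{lem: ranking}). For an ultrametric,
this moment controls the expected error directly. For equal metrics, its
logarithm does, by Jensen's inequality. No truncation, shells or tail bounds
are needed. Comparing $d_k$ with $\ln k$ is the classical way to test the
convergence of a general Dirichlet series~\cite{HR}.

A few more lines give a positive answer to question~(ii) of
\cite[Section~1.4]{BSV}.

\begin{theorem}[Same metric, no connectivity]\label{thm: general}
Every metric space $Z$ satisfies, for all $\a>0$,
$$
\tfrac1{14}\big(s(Z,\a)+s_\circ(Z,\a)\big)\le A(Z,\a)
\le 25\max\big(s(Z,\a/3),\,s_\circ(Z,\a/7)\big).
$$
\end{theorem}

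\subsection{Examples}

The scales are computed in \cite[Section~6]{BSV} for balls of normed spaces,
probability measures, Lipschitz functions and Baire ultrametrics. We add one
example, a finite set of equidistant points. It shows that in the lower bounds
of Theorems~\ref{thm: ultra} and~\ref{thm: general}, neither scale can be
evaluated at a smaller multiple of $\a$ (Proposition~\ref{prop: example}).

\subsection{Some open problems}

\begin{itemize}
\item[(i)] Questions (i) and (iii) of \cite[Section~1.4]{BSV}, on more general
pairs of metrics, are not settled here.
\item[(ii)] Can $\a/3$ in Theorem~\ref{thm: same} be replaced by $b\a$ for
every $b<1$, with a constant depending on $b$? Our argument covers $b<1/2$;
see Remark~\ref{rem: exponents}.
\end{itemize}

\subsection{Plan of the paper}

Section~\ref{s: basic} contains the only uses of convexity and connectivity.
Section~\ref{s: lower} proves the lower bounds in all three theorems, and
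Section~\ref{s: upper} proves the upper bounds. Section~\ref{s: examples}
treats the example, which the proofs do not need. No result from the
references is assumed.

\section{Basic properties of the entropic scale: same metric}\label{s: basic}

The first lemma is the scaling argument of \cite[Proposition~2.4]{BSV}. The
second takes the place of \cite[Lemmas~2.6 and~2.7]{BSV}.

\begin{lemma}[Regularity]\label{lem: regularity}
If $Z$ is norm-convex, then $s(Z,\a/3)\le 3\,s(Z,\a)$.
\end{lemma}

\begin{proof}
The map $z\mapsto x+(z-x)/3$ sends $B(x,r)$ into $B(x,r/3)$ and divides
distances by $3$. Hence $N(B(x,r),3s)\le N(B(x,r/3),s)\le e^{\a r/3}$ for
every $s>s(Z,\a)$.
\end{proof}

\begin{lemma}[Connectivity]\label{lem: connected}
Let $(Z,\rho)$ be connected and $s>s(Z,\a/3)$. Then $\diam Z\le 2s$ or
$\a s\ge1$.
\end{lemma}

\begin{proof}
Suppose that $\rho(x,y)>2s$ for some $x,y$. By the intermediate value theorem,
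$\rho(x,z)=2s$ for some $z$. The pair $\{x,z\}\subset B(x,2s)$ is
$s$-separated, so $2\le e^{2\a s/3}$. Thus $\a s\ge\frac32\ln2>1$.
\end{proof}

\section{Lower bounds on accuracy}\label{s: lower}

The next theorem gives the lower bounds in
Theorems~\ref{thm: same}--\ref{thm: general}. Its first part is the packing
argument of \cite{HT} and \cite[Theorem~3.1]{BSV}. We avoid the loss in $\a$
by counting only the mass that $\MM(x)$ places away from $x$. The second part
is a two-point bound; compare \cite[Theorem~1]{AD} and
\cite[Theorem~3.2]{BSV}.

\begin{theorem}\label{thm: lower}
Every bimetric space $Z$ satisfies, for all $\a>0$,
$$
s(Z,\a)\le 12\,A(Z,\a)\qquad\text{and}\qquad s_\circ(Z,\a)\le 2\,A(Z,\a).
$$
\end{theorem}

\begin{proof}
Let $a>A(Z,\a)$, and take an $\a$-private $\MM$ with
$\E\,\rho_2(\MM(y),y)\le a$ for all $y$. By Markov's inequality,
$\MM(y)\in B_2(y,3a)$ with probability at least $2/3$. Fix $x\in Z$ and $r>0$.

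Consider $n\ge2$ points of $B_1(x,r)$ that are $12a$-separated in $\rho_2$.
The balls $B_2(y,3a)$ around these points are disjoint, and at most one of
them meets $B_2(x,3a)$. By privacy, each contains $\MM(x)$ with probability at
least $\frac23e^{-\a r}$. Therefore
$$
(n-1)\cdot\tfrac23\,e^{-\a r}\le\Pr{\MM(x)\notin B_2(x,3a)}\le\tfrac13 .
$$
So $n\le2(n-1)\le e^{\a r}$. Since $n\le e^{\a r}$ also holds for $n=1$, we
get $s(Z,\a)\le12a$.

Inequality \eqref{eq: privacy} extends from indicators to all nonnegative
measurable functions, so $\E\,\rho_2(\MM(x),y)\le ae^{\a r}$ for
$y\in B_1(x,r)$. Any $y,z\in B_1(x,r)$ thus satisfy
$$
\rho_2(y,z)\le\E\,\rho_2(\MM(x),y)+\E\,\rho_2(\MM(x),z)\le2ae^{\a r},
$$
which gives $s_\circ(Z,\a)\le2a$. Now let $a\downarrow A(Z,\a)$.
\end{proof}

\section{Upper bounds on accuracy}\label{s: upper}

In each upper bound we may assume that the scales involved are finite. For a
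nonempty set $C\subset Z$, write $\rho_1(x,C)=\inf_{v\in C}\rho_1(x,v)$.

\begin{lemma}[Ranking]\label{lem: ranking}
Let $Z$ be a bimetric space and $s>s(Z,\a/3)$. Let $\CC$ be a nonempty family
of nonempty subsets of $Z$, called cells, such that $\rho_2(u,v)>s$ whenever
$u$ and $v$ belong to different cells. Then there is an $\a$-private map
$x\mapsto C_x\in\CC$ such that, for all $x\in Z$,
$$
\E\,e^{\a\rho_1(x,C_x)/7}\le15\,e^{\a d/2},
\qquad\text{where } d=\min_{C\in\CC}\rho_1(x,C).
$$
\end{lemma}

\begin{proof}
Fix $x$. At most $e^{\a r/3}$ cells meet $B_1(x,r)$, because one point from
each intersection gives a subset of this ball that is $s$-separated in
$\rho_2$. So the distances $\rho_1(x,C)$, $C\in\CC$, can be listed with
multiplicity as a finite or infinite sequence $d=d_1\le d_2\le\cdots$. Letting
$r\downarrow d_k$, we get $k\le e^{\a d_k/3}$. Since
$\frac12-\frac17=\frac13\cdot\frac{15}{14}$, it follows that
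\begin{equation}\label{eq: series}
\sum_k e^{\a d_k/7}\,e^{-\a d_k/2}\le\sum_{k\ge1}k^{-15/14}
\le1+\int_1^\infty u^{-15/14}\,du=15.
\end{equation}

Give the cell $C$ the weight $e^{-\a\rho_1(x,C)/2}$. The total weight $W(x)$
is finite by \eqref{eq: series}, so we can draw $C_x$ with probability
proportional to its weight. Replacing $x$ by $x'$ changes each weight, and
hence $W(x)$, by a factor between $e^{-\a\rho_1(x,x')/2}$ and
$e^{\a\rho_1(x,x')/2}$. This proves \eqref{eq: privacy}. The expectation in
the lemma is the left side of \eqref{eq: series} divided by $W(x)$, and
$W(x)\ge e^{-\a d/2}$.
\end{proof}

It remains to choose the cells.

\subsection{Same metric}

Let $(Z,\rho)$ be any metric space and $s>s(Z,\a/3)$. By Zorn's lemma, $Z$ has
a maximal $s$-separated subset $\NN$. Every $x\in Z$ is within distance $s$ of
a point of $\NN$, as otherwise $x$ could be added to $\NN$. Apply
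Lemma~\ref{lem: ranking} with the singletons of $\NN$ as cells. We get an
$\a$-private $\MM\colon Z\to\NN$ with
\begin{equation}\label{eq: moment}
\E\,e^{\a\rho(x,\MM(x))/7}\le15\,e^{\a s/2}\qquad\text{for all }x\in Z.
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq: jensen}
A(Z,\a)\le\frac7\a\ln\big(15\,e^{\a s/2}\big)\le4s+\frac{19}{\a}.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm: same}]
If $\diam Z\le2s$, then $A(Z,\a)\le2s$. Otherwise $\a s\ge1$ by
Lemma~\ref{lem: connected}, and \eqref{eq: jensen} gives $A(Z,\a)\le23s$. Let
$s\downarrow s(Z,\a/3)$. A norm-convex space is connected, so the second upper
bound follows from the first and Lemma~\ref{lem: regularity}.
\end{proof}

For the other two theorems, note that in any bimetric space
\begin{equation}\label{eq: diametric}
\rho_2(x,v)\le t\,e^{\a\rho_1(x,v)/7}
\qquad\text{for all }x,v\in Z\text{ and }t>s_\circ(Z,\a/7).
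\end{equation}
Indeed, for $v\ne x$ this follows from the definition of $s_\circ$ with
$r=\rho_1(x,v)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: general}]
Take any $s$ larger than both $s(Z,\a/3)$ and $s_\circ(Z,\a/7)$. If
$\a s\ge1$, then $A(Z,\a)\le23s$ by \eqref{eq: jensen}. If $\a s<1$, then
\eqref{eq: diametric} with $t=s$ and \eqref{eq: moment} give
$A(Z,\a)\le15e^{1/2}s\le25s$.
\end{proof}

\subsection{Ultrametric}

Here the cells can be chosen to cover all of $Z$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: ultra}]
Let $s>s(Z,\a/3)$ and $t>s_\circ(Z,\a/7)$. Since $\rho_2$ is an ultrametric,
$\rho_2(u,v)\le s$ is an equivalence relation. Apply Lemma~\ref{lem: ranking}
with its classes as cells; then $d=0$ for every $x$. Fix a representative of
each class, and let $\MM(x)$ be the representative of $C_x$. The map $\MM$ is
$\a$-private because $x\mapsto C_x$ is. By the triangle inequality and
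\eqref{eq: diametric},
$$
\rho_2(x,\MM(x))\le s+\inf_{v\in C_x}\rho_2(x,v)
\le s+t\,e^{\a\rho_1(x,C_x)/7}.
$$
Taking expectations gives $A(Z,\a)\le s+15t$. Let $s\downarrow s(Z,\a/3)$ and
$t\downarrow s_\circ(Z,\a/7)$.
\end{proof}

\begin{remark}[The numbers $3$ and $7$]\label{rem: exponents}
If $\a/3$ and $\a/7$ are replaced by $b\a$ and $c\a$ with $b,c>0$, the series
in \eqref{eq: series} becomes $\sum_k k^{-(1/2-c)/b}$, and the second
alternative of Lemma~\ref{lem: connected} becomes $\a s\ge(\ln2)/(2b)$. So the
upper bounds hold whenever $b+c<1/2$, with constants depending on $b$ and $c$.
\end{remark}

\section{Examples}\label{s: examples}

Let $Z_n$ consist of $n\ge2$ points at mutual distance $1$. This metric is an
ultrametric.

\begin{proposition}[Equidistant points]\label{prop: example}
For each $\theta\in(0,1)$, both $s(Z_n,\theta\a)/A(Z_n,\a)$ and
$s_\circ(Z_n,\theta\a)/A(Z_n,\a)$ are unbounded as $n$ and $\a$ vary.
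\end{proposition}

\begin{proof}
Use randomized response: give weight $1$ to the input and weight $e^{-\a}$ to
every other point, and sample in proportion to the weights. The total weight
does not depend on the input, so this map is $\a$-private. It shows that
$A(Z_n,\a)\le(n-1)e^{-\a}$. On the other hand, taking $r=1$ in the definitions
gives $s_\circ(Z_n,\theta\a)\ge e^{-\theta\a}$, and gives
$s(Z_n,\theta\a)\ge1$ when $n>e^{\theta\a}$. Choose
$n=\lfloor e^{\theta\a}\rfloor+1$ for the first ratio and $n=2$ for the
second. Each ratio is then at least $e^{(1-\theta)\a}$.
\end{proof}

\end{document}
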